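# On the complexity of Carathéodory's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Carathéodory's theorem, a point of a polytope is a convex combination of affinely independent vertices. The usual algorithm finds these vertices one after another, with a separate elimination for each. We show that, up to logarithmic factors, all of them can be found for the price of a single elimination. For a polytope $\{x\in\mathbb R^m \mid Ax=b,\ x\ge0\}$ with $n\le m$ equations, we give a randomized algorithm that always returns an exact decomposition and performs $O(mn^{\omega-1}\log^2m)$ arithmetic operations in expectation. Here $\omega>2$ is any admissible exponent for matrix multiplication. Conversely, multiplying two $n\times n$ matrices reduces to one decomposition with $O(n)$ variables and equations. We also show that Carathéodory's lemma with bounded coefficients, and the recovery of an optimal basis of a linear program from an optimal primal-dual pair, take $O(mn^{\omega-1})$ arithmetic operations deterministically.

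**Mathematical subject classification:** 52B55, 90C05, 90C30, 68Q25.

**Key words:** Carathéodory's theorem, matrix multiplication, basic solutions, interior point methods.

## 1 Introduction

Carathéodory's theorem of 1911 [7] gives rise to two computational problems. In both we are given a point $x$ of a polyhedron

$$P=\{x\in\mathbb R^m\mid Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{n\times m},\quad n\le m. \tag{1}$$

The *reduction problem* asks for one vertex of $P$, that is, for a non-negative representation of $b$ by linearly independent columns. This is Carathéodory's lemma. The *decomposition problem* asks for the full theorem: when $P$ is bounded, write $x$ as a convex combination of affinely independent vertices.

Interior point methods lead naturally to these problems, since they produce solutions and multipliers of large support. In linear programming, reduction is the main step in recovering an optimal basis [18]. In nonlinear programming, Haeser [14] observed that an elimination step of least modulus at most doubles each coefficient. He used the resulting bound on the reduced multipliers to prove convergence to KKT points under a weak constraint qualification. That step, with the coefficients measured relative to their initial values, is the starting point of this work.

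The classical cost of reduction is $O(mn^2)$ arithmetic operations, see for instance [9, Corollary 3.3]. Beling and Megiddo [3] lowered it to $O(mn^{1.594})$, and dynamic matrix data structures give about $O(mn^{1.53})$ [4]. When $m$ is much larger than $n$, one can also group the columns [16, 17].

The general method for decomposition is that of Grötschel, Lovász and Schrijver [13]. One finds a vertex, follows the ray from it through $x$ up to the boundary, and starts again in the face that was reached. This takes one reduction per vertex, which is also the count in the recent work [8, Lemma A.11]. For $m$ of the order of $n$, the cost is $O(n^4)$ with classical arithmetic and about $O(n^{3.53})$ with the bounds above. Approximate decompositions can be much shorter [19], but their length depends polynomially on the inverse of the error.

Our main result is a randomized algorithm that solves the decomposition problem exactly with

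$$O(mn^{\omega-1}\log^2m)$$

arithmetic operations in expectation. For $m$ of the order of $n$, this is $O(n^3\log^2n)$ with classical arithmetic and $O(n^{2.372})$ with fast matrix multiplication [1]. In the latter case a vertex costs less, on average, than one pivot on a dense tableau. We also prove that decomposition is at least as hard as matrix multiplication.

The algorithm writes $x$ as a combination of a few points, *each* lying in a face whose dimension is smaller by a constant factor. The existence of representations of this kind was proved by topological arguments in [2, 10]. To compute one, we halve the point repeatedly, somewhat as in edge coloring by Euler partitions [12], until only a very small remainder is left. The remainder is then pushed onto a face, and its displacement is absorbed by a thick face set aside at the beginning. The thick face is found by a random perturbation, in the spirit of smoothed analysis [22].

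Throughout, we count arithmetic operations, comparisons and fair random bits at unit cost. We make no claim about bit complexity or floating point stability.

In Section 2 we solve the reduction problem deterministically with $O(mn^{\omega-1})$ operations. Section 3 contains the splitting procedure, which is the main step. In Section 4 we prove the decomposition theorem and the lower bound. In Section 5 we apply the results to the output of interior point methods.

## 2 Carathéodory's lemma by block elimination

Fix $\omega\in(2,3]$ such that two $d\times d$ matrices can be multiplied with $O(d^\omega)$ operations. Implied constants depend only on this choice, and we assume $m\ge2$. We use the following known facts [5, 6, 11, 15].

- For an $m\times d$ matrix with $d=O(m)$, bases of its kernel and column space, its Gram matrix, and its product with a $d\times d$ matrix cost $O(md^{\omega-1})$.
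- The inverse of a nonsingular $d\times d$ matrix costs $O(d^\omega)$. So does finding, for a symmetric $d\times d$ matrix $S$, a nonsingular $T$ such that $T^{\mathrm T}ST$ is diagonal.

We write $e=(1,\dots,1)$, $\|\cdot\|$ for the Euclidean norm, and $N_J$ for the rows of $N$ with indexes in $J$. Inequalities and absolute values of vectors are taken componentwise. For a subspace $W\subset\mathbb R^m$ and $x\in\mathbb R^m$, let

$$W(x)=\{w\in W\mid w_j=0\text{ whenever }x_j=0\}.$$

If $x$ belongs to the cone $W\cap\mathbb R^m_+$, then $W(x)$ is the span of the smallest face containing $x$. In particular, $x$ spans an extreme ray if and only if $\dim W(x)=1$. Unless stated otherwise, subspaces are given by bases. If $\dim W=d$, a basis of $W(x)$ costs $O(md^{\omega-1})$.

The next lemma is recursive triangular factorization, as in [5], with the pivot chosen by the least modulus rule of [14]. The pivot rows are not known in advance, but the order of the columns is, and this is all the recursion needs.

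**Lemma 2.1.** *Let $N\in\mathbb R^{m\times k}$ have rank $k$, and let $\ell\le0\le h$, where $\ell\in\mathbb R^m$ and $h$ may have infinite entries. With $O(mk^{\omega-1})$ operations we can find $u$ in the column space of $N$ and a set $J$ of $k$ indexes such that $\ell\le u\le h$, the matrix $N_J$ is nonsingular, and $u_j\in\{\ell_j,h_j\}$ for every $j\in J$.*

**Proof.** Suppose $N$ has a single column $w$. Among the finite numbers $\ell_j/w_j$ and $h_j/w_j$ with $w_j\ne0$, take one of least modulus, say $t$. Then $u=tw$ satisfies all the bounds, and $J$ consists of the index at which $t$ was found.

If $k>1$, split $N=[N^1,N^2]$ into blocks of $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ columns. A recursive call on $N^1$ gives $u^1$ and $J_1$. The matrix

$$\hat N=N^2-N^1(N^1_{J_1})^{-1}N^2_{J_1}$$

has full column rank and vanishes on the rows $J_1$. A recursive call on $\hat N$, with bounds $\ell-u^1$ and $h-u^1$, gives $u^2$ and a set $J_2$, necessarily disjoint from $J_1$.

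Take $u=u^1+u^2$ and $J=J_1\cup J_2$. Since $u^2$ vanishes on $J_1$, every coordinate in $J$ is at a bound. The matrix $[N^1,\hat N]_J$ is block triangular with nonsingular diagonal blocks, so $N_J$ is nonsingular. The cost satisfies

$$C(k)=C(\lceil k/2\rceil)+C(\lfloor k/2\rfloor)+O(mk^{\omega-1}),$$

and $\omega>2$ gives the result. □

We will use this lemma in two ways.

**Corollary 2.2.** *Let $V\subset W\subset\mathbb R^m$ be subspaces, $k=\dim V$ and $x\in\mathbb R^m_+$. With $O(mk^{\omega-1})$ operations we can find each of the following:*

(a) *a vector $u\in V$ with $x+u\ge0$ and $V(x+u)=\{0\}$;*

(b) *a vector $u\in V$ with $|u|\le x$ and $\dim W(x+u)\le\dim W-k/2$.*

**Proof.** For (a) take $\ell=-x$ and $h=+\infty$. For (b) take $\ell=-x$ and $h=x$. After replacing $u$ by $-u$ if necessary, at least $k/2$ indexes of $J$ satisfy $u_j=-x_j$. These coordinates are linearly independent functionals on $V$, hence on $W$. □

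When the subspace is given by a few equations, we process the columns in blocks.

**Lemma 2.3.** *Let $A\in\mathbb R^{n\times m}$ and let $\ell,h$ be as in Lemma 2.1. With $O((m+n)n^{\omega-1})$ operations we can find $u\in\ker A$ with $\ell\le u\le h$, and a set $B$ indexing linearly independent columns of $A$, such that $u_j\in\{\ell_j,h_j\}$ for every $j\notin B$.*

**Proof.** Start with $u=0$ and $B=\emptyset$. Add to $B$ the next $n$ unexamined indexes, or all of them if fewer remain. Apply Lemma 2.1 to a basis of the kernel of these at most $2n$ columns, with the bounds shifted by the current $u$. Add the result to $u$ and remove $J$ from $B$.

A kernel vector that vanishes on $J$ is zero, so the remaining columns are independent and $|B|\le n$ again. There are $\lceil m/n\rceil$ stages, each of cost $O(n^\omega)$. □

**Theorem 2.4.** *Let $b=\sum_{i=1}^m\alpha_iv_i$, with $v_i\in\mathbb R^n$, $n\le m$ and $\alpha_i\ne0$. With $O(mn^{\omega-1})$ operations we can find, deterministically, a set $I$ and scalars $\bar\alpha_i$ such that*

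1. $b=\sum_{i\in I}\bar\alpha_iv_i$ *and* $\{v_i\}_{i\in I}$ *is linearly independent;*
2. $\bar\alpha_i/\alpha_i>0$ *for every* $i\in I$, *and* $\sum_{i\in I}\bar\alpha_i/\alpha_i\le m$.

**Proof.** Apply Lemma 2.3 to the columns $(\alpha_iv_i,1)\in\mathbb R^{n+1}$, with $\ell=-e$ and $h=+\infty$. Then $t=e+u\ge0$ is supported in $B$, and it satisfies $\sum t_i\alpha_iv_i=b$ and $e^{\mathrm T}t=m$.

Up to scaling, the vectors $\{\alpha_iv_i\}_{i\in B}$ have at most one linear dependence $w$, and it satisfies $e^{\mathrm T}w\ne0$. If it exists, choose its sign so that $e^{\mathrm T}w<0$, and move $t$ along $w$ until a coordinate with $w_i<0$ is zero. This removes the dependence without increasing $e^{\mathrm T}t$. Take for $I$ the support of $t$, and $\bar\alpha_i=t_i\alpha_i$. □

In particular $|\bar\alpha_i|\le m|\alpha_i|$, so the algorithm keeps the control of the coefficients that is needed in [14]. Calling it once per vertex would solve the decomposition problem with $O(n^{\omega+1})$ operations when $m=O(n)$. The next section removes the extra factor $n$.

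## 3 Balanced splittings

If $|u|\le x$, then

$$x=\tfrac12(x+u)+\tfrac12(x-u) \tag{2}$$

is a sum of two non-negative vectors. Corollary 2.2(b) puts the first in a face of about half the dimension, but says nothing about the second.

Indeed, the two sides can be very different. For $0<\varepsilon<1$, consider the polytope $K\subset\mathbb R^d$ given by $|z_1|\le1$ and $|z_i|\le1+\varepsilon z_1$ for $i\ge2$. The point $w=(-1,1-\varepsilon,\dots,1-\varepsilon)$ is a vertex of $K\cap(-K)$ and of $K$, whereas $-w$ lies in the relative interior of a facet of $K$.

We will correct the second term by moving it against a point that already has many zeros and still has room to move within its face. The next lemma provides such a point.

**Lemma 3.1.** *Let $e\in W\subset\mathbb R^m$, $\dim W=d$, and let $k$ be an integer with $1\le k\le(d-1)/2$. With $O(md^{\omega-1})$ operations we can compute a random $y\in W$ such that $0\le y\le e$ and $\dim W(y)\le d-k$. With probability at least $1/2$, there is a subspace of $W$ of dimension at least $d-2k$ on which*

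$$|w_j|\le4m^6y_j\|w\|\qquad\text{for every }j. \tag{3}$$

**Proof.** Let $W_0=\{w\in W\mid e^{\mathrm T}w=0\}$. By diagonalizing a Gram matrix, compute an orthogonal basis of $W_0$, and scale its vectors to have maximum norm one. Write it as $[E,F]$, where $E$ has $k$ columns and $F$ has $p=d-1-k\ge k$ columns.

Let $M$ be the power of two with $2m^2\le M<4m^2$. Choose $g$ uniformly in the grid

$$\left\{\frac1{Md},\frac2{Md},\dots,\frac M{Md}\right\}^p.$$

Then $e+Fg\ge0$. Lemma 2.1, applied to $E$ with $\ell=-(e+Fg)$ and $h=+\infty$, gives a vector

$$s=e+Fg+Et\ge0$$

and a set $J$ of $k$ indexes with $s_J=0$ and $E_J$ nonsingular. Since $e^{\mathrm T}s=m$, the point $y=s/m$ satisfies $0\le y\le e$ and $\dim W(y)\le d-k$.

It remains to prove (3). For *every* set $J$ of $k$ indexes with $E_J$ nonsingular, define

$$L^J=F-EE_J^{-1}F_J,\qquad b^J=e-EE_J^{-1}e_J.$$

These do not depend on $g$, and $s=b^J+L^Jg$ whenever the procedure returns $J$. Denote the rows of $L^J$ by $a_1,\dots,a_m\in\mathbb R^p$, and let $\Lambda=4m^5$.

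For a set $Q$ of $k$ indexes and $j\in Q$, let $\delta_j$ be the distance from $a_j$ to the span of $\{a_i\}_{i\in Q\setminus\{j\}}$. We call a grid point $g$ *bad for* $(J,Q)$ if

$$0\le(b^J+L^Jg)_j<\delta_j/\Lambda\qquad\text{for every }j\in Q.$$

*Step 1: few grid points are bad.* Fix a pair $(J,Q)$ that has a bad point. Then every $\delta_j$ is positive, so $\{a_j\}_{j\in Q}$ is a basis of a $k$-dimensional space $R\subset\mathbb R^p$. Its dual basis $\{a_j^*\}$ in $R$ satisfies $\|a_j^*\|=1/\delta_j$.

If $g$ and $g'$ are both bad, then $|a_j^{\mathrm T}(g-g')|<\delta_j/\Lambda$ for $j\in Q$. Hence the orthogonal projection $\Pi$ onto $R$ satisfies

$$\|\Pi(g-g')\|=\Big\|\sum_{j\in Q}\big(a_j^{\mathrm T}(g-g')\big)a_j^*\Big\|<\frac k\Lambda. \tag{4}$$

In the $k\times p$ matrix with rows $\{a_j\}_{j\in Q}$, choose a set $I$ of $k$ columns whose determinant has largest modulus. Multiplying by the inverse of this submatrix gives a basis $\{r^i\}_{i\in I}$ of $R$ whose restriction to $I$ is the identity. By Cramer's rule its entries have modulus at most one, so $\|r^i\|\le\sqrt p$.

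If the bad points $g$ and $g'$ agree outside $I$, then (4) gives, for $i\in I$,

$$|g_i-g_i'|=|(r^i)^{\mathrm T}\Pi(g-g')|<\frac{k\sqrt p}\Lambda\le\frac{d^2}{4m^5}\le\frac1{Md}.$$

The right-hand side is the spacing of the grid, so $g=g'$. Thus at most $M^{p-k}$ of the $M^p$ grid points are bad for $(J,Q)$. There are at most $m^{2k}$ pairs, so the probability that $g$ is bad for some pair is at most $(m^2/M)^k\le1/2$.

*Step 2: the other grid points give* (3). Suppose $g$ is not bad for any pair, and let $J$ be the set returned by the procedure. We claim that there is a set $S$ with $|S|<k$ such that

$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_i\}_{i\in S}\big)\le\Lambda s_j\qquad\text{for every }j. \tag{5}$$

Assume the contrary. There are finitely many sets $S$, so for small $\eta>0$ the vectors $\tilde a_j=a_j/(s_j+\eta)$ have the following property: for every $S$ with $|S|<k$, some $\tilde a_j$ is at distance greater than $\Lambda$ from $\operatorname{span}\{a_i\}_{i\in S}$. In particular, $k$ of these vectors are independent.

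Choose $Q$ with $|Q|=k$ maximizing the $k$-dimensional volume spanned by $\{\tilde a_j\}_{j\in Q}$. For $j\in Q$, maximality implies that no $\tilde a_i$ is farther than $\tilde a_j$ from the span of the other members of $Q$. Therefore $\delta_j/(s_j+\eta)>\Lambda$ for every $j\in Q$. This makes $g$ bad for $(J,Q)$, a contradiction, and (5) is proved.

Let $\Gamma\subset\mathbb R^p$ be the orthogonal complement of $\{a_i\}_{i\in S}$. Its dimension is at least $p-k+1=d-2k$. The columns of $[E,F]$ are orthogonal and have Euclidean norm at least one, so

$$\|L^J\gamma\|\ge\|F\gamma\|\ge\|\gamma\|\qquad\text{for every }\gamma\in\mathbb R^p.$$

Hence $L^J\Gamma\subset W$ has dimension at least $d-2k$. For $w=L^J\gamma$ with $\gamma\in\Gamma$, inequality (5) gives

$$|w_j|=|a_j^{\mathrm T}\gamma|\le\Lambda s_j\|\gamma\|\le4m^6y_j\|w\|. \qquad\square$$

The bound (3) depends on $m$ only, however degenerate or badly scaled the cone may be. This is why $O(\log m)$ uses of (2) are enough in the next proof.

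**Proposition 3.2.** *Let $x\in W\cap\mathbb R^m_+$, with $W=W(x)$ and $d=\dim W\ge2$. With $O(md^{\omega-1}\log m)$ expected operations we can write $x$ as a sum of $O(\log m)$ vectors $y^a\in W\cap\mathbb R^m_+$ such that $\dim W(y^a)\le6d/7$ for every $a$.*

**Proof.** Delete the coordinates where $x$ vanishes, and divide each remaining coordinate by $x_j$. We may then assume $x=e$. Let $W_0=\{w\in W\mid e^{\mathrm T}w=0\}$.

If $d\le3$, take a nonzero $w\in W_0$. It has entries of both signs, so the line $e+\mathbb Rw$ meets $\mathbb R^m_+$ in a segment. Its endpoints lie in faces of dimension at most $d-1\le6d/7$, and $e$ is a convex combination of them.

Now let $d\ge4$ and $k=\lfloor d/4\rfloor$. Since $k\ge d/7$, it suffices to obtain faces of dimension at most $d-k$.

*Step 1: reserve a thick face.* Compute $y$ by Lemma 3.1. On $W(y)$, diagonalize the quadratic form

$$q(w)=16m^{13}\|w\|^2-\sum_{j:\,y_j>0}(w_j/y_j)^2.$$

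Let $V$ be spanned by those vectors of the diagonalizing basis at which $q\ge0$. By Sylvester's law of inertia, $V$ has the largest dimension among the subspaces on which $q\ge0$.

A subspace satisfying (3) lies in $W(y)$ and has $q\ge0$. Thus $\dim V\ge d-2k$ with probability at least $1/2$. We repeat the step until this happens, which takes at most two trials on average. Then $\dim V\ge2k$ and

$$|w_j|\le4m^7y_j\|w\|\qquad\text{for every }w\in V\text{ and every }j. \tag{6}$$

*Step 2: halve the remainder.* Let $z^0=e-y\ge0$ and $T=\lceil\log_2(4m^8)\rceil$. For $t=1,\dots,T$, apply Corollary 2.2(b) to the point $z^{t-1}$ and the subspace $W_0$. With the resulting vector $u^t$, put

$$y^t=\tfrac12(z^{t-1}+u^t),\qquad z^t=\tfrac12(z^{t-1}-u^t).$$

Both vectors are non-negative, and

$$\dim W(y^t)\le d-\frac{d-1}2\le d-k.$$

Since $e^{\mathrm T}u^t=0$, the sum of the coordinates of $z^t$ is halved at each step. Hence $e^{\mathrm T}z^T\le m2^{-T}\le1/(4m^7)$.

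*Step 3: absorb.* Apply Corollary 2.2(b) to the point $z^T$ and the subspace $V$. We obtain $u\in V$ with $|u|\le z^T$ and $\dim W(z^T+u)\le d-k$.

Since $\|u\|\le e^{\mathrm T}z^T\le1/(4m^7)$, inequality (6) gives $|u|\le y$. Therefore $y-u\ge0$ and $W(y-u)\subset W(y)$. The required splitting is

$$e=(y-u)+y^1+\dots+y^T+(z^T+u).$$

Each trial of Step 1, each iteration of Step 2, and Step 3 cost $O(md^{\omega-1})$. □

The dimensions of these faces may add up to much more than $d$. Carathéodory's lemma itself removes the excess.

**Lemma 3.3.** *Let $y^1,\dots,y^L\in W\cap\mathbb R^m_+$ and $d=\dim W$. With $O(L^2md^{\omega-1})$ operations we can find non-negative vectors $\bar y^a\in W(y^a)$ such that $\sum\bar y^a=\sum y^a$ and the sum of the spaces $W(\bar y^a)$ is direct.*

**Proof.** We add the vectors one at a time, so suppose that the sum of $W(y^1),\dots,W(y^{L-1})$ is already direct. Consider

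$$V=\Big\{(w^1,\dots,w^L)\ \Big|\ w^a\in W(y^a),\ \sum_aw^a=0\Big\}\subset\mathbb R^{mL}.$$

The bases of the spaces $W(y^a)$ have at most $2d$ columns in total, and $\dim V\le d$. One kernel computation and $L$ matrix products give a basis of $V$.

Apply Corollary 2.2(a) to $V$ and the point $(y^1,\dots,y^L)$. We obtain $\bar y=(\bar y^1,\dots,\bar y^L)\ge0$ with the same sum, with $\bar y^a\in W(y^a)$, and with $V(\bar y)=\{0\}$. If $w^a\in W(\bar y^a)$ and $\sum w^a=0$, then $(w^1,\dots,w^L)\in V(\bar y)$, so every $w^a$ is zero. Thus the sum is direct. Each of the $L$ stages costs $O(Lmd^{\omega-1})$. □

## 4 Carathéodory's theorem

**Theorem 4.1.** *Let $1\le n\le m$, and let $W\subset\mathbb R^m$ be given either as the column space of an $m\times n$ matrix or as the kernel of an $n\times m$ matrix. There is a randomized algorithm that writes any given $x\in W\cap\mathbb R^m_+$ as a sum of linearly independent vectors, each spanning an extreme ray of $W\cap\mathbb R^m_+$. Its output is always correct, and its expected number of operations is*

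$$O(mn^{\omega-1}\log^2m).$$

*In the kernel case, the vectors are returned as lists of their nonzero entries.*

**Proof.** *The column space case.* Replace $W$ by $W(x)$ and let $d=\dim W\le n$. If $d\le1$ there is nothing to do. Otherwise apply Proposition 3.2 and then Lemma 3.3. At an expected cost of $O(md^{\omega-1}\log^2m)$, we obtain $x=\sum_a\bar y^a$, where the spaces $W(\bar y^a)$ form a direct sum. Their dimensions satisfy

$$d_a\le\frac{6d}7,\qquad\sum_ad_a\le d.$$

We decompose each nonzero $\bar y^a$ recursively in $W(\bar y^a)$. Since the sum is direct, the vectors obtained are linearly independent. Moreover,

$$\sum_ad_a^{\omega-1}\le\left(\frac67\right)^{\omega-2}d^{\omega-1}$$

for every outcome of the random choices. The cost bounds for the successive levels of the recursion therefore decrease geometrically, and their sum is $O(md^{\omega-1}\log^2m)$.

*The kernel case.* Let $W=\ker A$, and let $s$ be the size of the support of $x$. Restricting to this support and scaling the columns, we may assume $x=e\in\mathbb R^s$. If $s<8(n+1)$, we compute a basis of the kernel and use the first case, at an expected cost of $O(n^\omega\log^2m)$.

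If $s\ge8(n+1)$, append the row $e^{\mathrm T}$ to $A$ and apply Lemma 2.3 with $\ell=-e$ and $h=e$. We obtain $u\in\ker A$ with $|u|\le e$ and $e^{\mathrm T}u=0$, and with $u_j=\pm1$ outside a set $B$ of at most $n+1$ indexes. Outside $B$, the numbers of entries equal to $1$ and to $-1$ differ by at most $n+1$. Each number is therefore at least $s/2-(n+1)\ge3s/8$.

Apply Lemma 2.3 once more, to the columns of $A$ in $B$, without the extra row and with shifted bounds. After updating $u$, the columns with $|u_j|<1$ are independent.

Put $y^\pm=(e\pm u)/2$. The common support of $y^+$ and $y^-$ indexes independent columns, so $W(y^+)\cap W(y^-)=\{0\}$. The sizes $s^\pm$ of the two supports satisfy

$$3n\le\frac{3s}8\le s^\pm\le\frac{5s}8,\qquad(s^+-n)+(s^--n)\le s-n. \tag{7}$$

This splitting costs $O(sn^{\omega-1})$, and we continue recursively with $y^+$ and $y^-$.

By (7), the recursion has depth $O(\log m)$. The quantities $s-n$ add up to at most $m$ over each level, and also over the leaves. If the root is split, every node has $s\ge3n$. Hence the sizes on each level add up to at most $3m/2$, and there are at most $m/(2n)$ leaves. The splittings cost $O(mn^{\omega-1}\log m)$ in total, and the leaves cost $O(mn^{\omega-1}\log^2m)$ in expectation. Linear independence again follows because all the sums are direct. □

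**Corollary 4.2.** *Let $P$ be the polyhedron (1), or let $P=\{z\in\mathbb R^n\mid Gz\le b\}$ with $G\in\mathbb R^{m\times n}$ of rank $n$. With $O(mn^{\omega-1}\log^2m)$ expected operations, a given point of $P$ can be written as a convex combination of affinely independent vertices plus a sum of extreme directions, with at most $\dim P+1$ terms in all.*

**Proof.** Apply Theorem 4.1 in $\mathbb R^{m+1}$ to

$$W=\{(x,t)\mid Ax=tb\}\qquad\text{or}\qquad W=\{(tb-Gz,t)\mid z\in\mathbb R^n,\ t\in\mathbb R\},$$

taking $t=1$ for the given point. The cone $W\cap\mathbb R^{m+1}_+$ has dimension $\dim P+1$. A term with $t>0$ gives a vertex with weight $t$, and a term with $t=0$ gives an extreme direction. In the second case, the coordinates $z$ of all the terms are recovered together by multiplying by $(G^{\mathrm T}G)^{-1}G^{\mathrm T}$. □

After changing signs of coordinates, Theorem 4.1 also writes any vector of $W$ as a sum of vectors of minimal support whose signs agree with its own. Thus Rockafellar's conformal decomposition [21] is computed within the same bound.

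We close this section by showing that the exponent cannot be lowered without a faster way of multiplying matrices in the same model.

**Proposition 4.3.** *The product of two $n\times n$ matrices can be obtained from one decomposition as in Theorem 4.1, with $2n$ equations and $3n$ variables, and $O(n^2)$ further operations.*

**Proof.** Call the matrices $F$ and $G$. Adding multiples of $ee^{\mathrm T}$ to them changes the product by a matrix computable with $O(n^2)$ operations, so we may assume their entries are positive. Let

$$W=\{(p,q,r)\in\mathbb R^{3n}\mid q=Gp,\ r=Fq\},\qquad x=(e,Ge,F(Ge)).$$

The cone $W\cap\mathbb R^{3n}_+$ consists of the vectors $(p,Gp,FGp)$ with $p\ge0$. In the only decomposition of $x$ into independent extreme vectors, $p$ runs through the coordinate vectors. The last blocks of these terms are the columns of $FG$. □

Randomness enters only through Lemma 3.1. We do not know whether the bound of Theorem 4.1 can be attained deterministically.

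## 5 Interior point methods

We first consider linear programming. Megiddo [18] showed that an optimal basis can be recovered from an optimal primal-dual pair in strongly polynomial time. By Section 2, this can be done within the operation bound for one dense elimination.

**Proposition 5.1.** *Let $A\in\mathbb R^{n\times m}$ have rank $n$. From optimal primal and dual solutions of the problem of minimizing $c^{\mathrm T}x$ over (1), a basis that is both primal and dual optimal can be found deterministically with $O(mn^{\omega-1})$ operations.*

**Proof.** Let $x$ be the primal solution and $s\ge0$ the dual slack. Lemma 2.3, applied on the support of $x$ with $\ell=-x$ and $h=+\infty$, gives a feasible $\bar x$ whose support $B$ indexes independent columns. Since $B$ lies in the support of $x$, complementarity gives $s_B=0$.

The space $V=\{A^{\mathrm T}p\mid(A^{\mathrm T}p)_B=0\}$ has dimension $n-|B|$. Apply Lemma 2.1 to a basis of $V$, with $\ell=-s$ and $h=+\infty$. We obtain a dual feasible slack that vanishes on $B\cup J$, where $J$ is disjoint from $B$ and $|J|=n-|B|$.

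If $A^{\mathrm T}p$ vanishes on $B\cup J$, then it belongs to $V$ and vanishes on $J$, so it is zero and $p=0$. Thus $B\cup J$ is a basis, and it is primal and dual feasible. □

Now consider minimizing $f$ on $\mathbb R^n$ subject to $m$ constraints, each of the form $c_i(x)=0$ or $c_i(x)\le0$, with continuously differentiable data. Suppose a method generates points $x^k$ converging to a feasible $x^*$, and multipliers $\lambda^k$ such that

$$\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla c_i(x^k)\to0. \tag{8}$$

For the inequalities, we assume that $\lambda_i^k\ge0$, and that $\lambda_i^k\to0$ if $c_i(x^*)<0$. The sequence $\{\lambda^k\}$ may be unbounded.

We assume the constant positive linear dependence condition (CPLD) of [20]. It concerns sets of gradients of active constraints that admit a nontrivial vanishing combination at $x^*$, with non-negative coefficients on the inequalities. Every such set must remain linearly dependent near $x^*$.

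Let $A^k$ have the columns $\lambda_i^k\nabla c_i(x^k)$. Use Corollary 4.2, after discarding dependent rows, to decompose $e$ in the polyhedron $\{t\ge0\mid A^kt=A^ke\}$. Drop the extreme directions, call $t^k$ the remaining convex combination of vertices, and put $\hat\lambda_i^k=t_i^k\lambda_i^k$. The standard CPLD argument, as used in [14], shows that the discarded part carries all the unboundedness.

**Proposition 5.2.** *Under these assumptions, $\hat\lambda^k$ gives the same residual in (8) as $\lambda^k$, and $|\hat\lambda^k|\le|\lambda^k|$. The sequence $\{\hat\lambda^k\}$ is bounded, and each of its limit points is a KKT multiplier at $x^*$.*

**Proof.** The first two statements follow from $A^kt^k=A^ke$ and $0\le t^k\le e$.

The vector $\hat\lambda^k$ is a sum of at most $m+1$ terms $\nu^k$, one for each weighted vertex. Each term satisfies $|\nu^k|\le|\lambda^k|$ and is non-negative on the inequalities. The gradients on its support are independent at $x^k$. Also, $\sum_i\nu_i^k\nabla c_i(x^k)$ equals $A^ke$ times a weight in $[0,1]$, so it is bounded by (8).

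Suppose that $\|\nu^k\|\to\infty$ for some subsequence of such terms. We may assume $\nu^k/\|\nu^k\|\to\nu\ne0$. Then $\sum_i\nu_i\nabla c_i(x^*)=0$, and $\nu$ is non-negative on the inequalities and vanishes on the inactive ones. By CPLD, the gradients on the support of $\nu$ are dependent at $x^k$ for large $k$. For large $k$ this support is contained in that of $\nu^k$, a contradiction.

Hence $\{\hat\lambda^k\}$ is bounded. Taking limits in (8), with $\hat\lambda^k$ in place of $\lambda^k$, gives the last statement. □
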